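# MINIMAX RATES OF RISK CONVERGENCE IN THE EMPIRICAL BAYES ESTIMATION OF A BOUNDED PARAMETER: CASE OF RETRACTED DISTRIBUTIONS WITH ZEROS AND POLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We take up the empirical Bayes (EB) problem of Nogami (1983) and keep much of its notation; in particular, $[A]$ is the indicator of $A$. Let $\Omega=[0,L]$ with $1<L<\infty$, and let $f$ be a known function, integrable and a.e. positive on $S=[0,L+1)$. The retracted distributions have densities
$$p_\theta(x)=q(\theta)f(x)[\theta\le x<\theta+1],\qquad \theta\in\Omega,$$
where $q(\theta)$ is the norming constant. The pairs $(\theta_i,X_i)$ are iid, with $\theta_i$ drawn from an unknown prior $G$ on $\Omega$. A rule $t_n$ built from $X_1,\dots,X_n$ estimates $\theta_{n+1}$ by $t_n(X_{n+1})$ under squared error loss. With $R=R(G)$ the Bayes envelope, write
$$D(t_n,G)=R(t_n,G)-R,\qquad \mathcal D_n=\inf_{t_n}\sup_G D(t_n,G).$$
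A *bootstrap estimate* is a rule that is Bayes against an estimate of $G$.

Fox (1970, 1978) treated the case $f\equiv1$. For $m^{-1}\le f\le1$, Nogami (1982) obtained the rate $(n^{-1}\log n)^{1/4}$ in the compound problem. Nogami (1983) gave the rate $(n^{-1}\log n)^{1/2}$ for two EB bootstrap estimates, under the same bounds on $f$ and two further assumptions on $G$.

In this paper we ask how far the bounds on $f$ can be relaxed, and what the best rate becomes beyond that point. We define a sequence $\rho_n$ explicitly in terms of $f$. For every $f$, we construct a bootstrap estimate with regret $O(\rho_n)$, uniformly over all priors on $\Omega$. Under two mild conditions on $f$, called F i) and F ii) below, we prove the matching lower bound, so that $\mathcal D_n\asymp\rho_n$. For such $f$ this gives a necessary and sufficient condition for the rate $n^{-1/2}$.

The answer depends on the positions of the zeros of $f$ modulo one. Suppose that $f$ is bounded above and below except for finitely many power singularities in $(1,L)$. Then $\mathcal D_n\asymp n^{-\kappa}$ with an explicit $\kappa$, of which the following are special cases.

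| Singularities of $f$ | $\kappa$ |
|---|---|
| zeros of any orders, no two an integer apart | $1/2$ |
| two zeros of order $\alpha$ at distance $1$ | $\frac12\wedge\frac{2}{1+\alpha}$ |
| two zeros of order $\alpha$ at distance $2,3,\dots$ | $\frac12\wedge\frac{1}{1+\alpha}$ |
| one pole of order $a<1$ | $\frac12\wedge(1-a)$ |

For instance, with $L=5$, the polynomial $f=(x-2)^2(x-4)^2$ gives the rate $n^{-1/3}$. Both $(x-2)^2(x-4.01)^2$ and $(x-2)^2(x-3)^2(x-4)^2$ give $n^{-1/2}$. When $\kappa<1/2$, no procedure attains a better exponent at every fixed prior either.

The telescoping series used below comes from Fox and Nogami. For $f\equiv1$, van Es (2011) combined its left and right versions to reduce an asymptotic variance; here the choice between them changes the rate. That a vanishing weight can slow estimation is known in regression and inverse problems (Antoniadis, Pensky and Sapatinas (2014), Pensky (2013)). Minimax EB regret for normal and Poisson components is studied by Polyanskiy and Wu (2021). Our lower bounds use Le Cam's two-point method, and the multiscale step in Section 3 is in the spirit of Lepskii (1990) and of isotonic regression. We know of no earlier rate for the present family when $f$ has zeros or poles.

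Section 2 defines $\rho_n$ and proves the lower bound. Section 3 constructs the estimate, and Section 4 bounds its regret. Section 5 evaluates the rate and treats fixed priors.

## 2. A Lower Bound for $R(t_n,G)-R$.

The function $q$ is continuous and positive on $\Omega$. Rescaling $f$ does not change the family, so we assume $q\le1$. Put $f=1$ outside $S$ and $F(A)=\int_Af$. Unless its ends are displayed, an interval is a nonempty set of the form $[a,a')$. Unless stated otherwise, the positive constants $c,C$ depend only on $f$ and $L$.

We identify a measure with its right-continuous distribution function. Let
$$dQ=q\,dG,\qquad T=Q(L)\le1,\qquad w(x)=w_G(x)=Q(x)-Q(x-1).$$
Then $w$ vanishes off $S$ and is the density of $X_i$ with respect to $F$. The Bayes estimate is
$$\phi_G(x)=\frac1{w(x)}\int_{(x-1,x]}\theta\,dQ(\theta),$$
taken to be $x$ when $w(x)=0$. The regret is
$$D(t_n,G)=E\int(t_n-\phi_G)^2\,w\,dF. \tag{2.1}$$

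For $0\le y<L$, with $r$ and $s$ running over integers, define
$$f_-(y)=\min\{f(y-r):r\ge0,\ y-r\in S\},\qquad f_+(y)=\min\{f(y+s):s\ge1,\ y+s\in S\}.$$
Put $g=f_-\vee f_+$. Let $\mu$ be the measure on $[0,L)$ with density $g$, and let $\lambda(A)=F(A)+F(A+1)$ for $A\subset\mathbb R$. Note that $\mu\le\lambda$. Our rate is $\rho_n=A_n+B_n$, where
$$A_n=\sup_I\ \lambda(I)\Big\{1\wedge\big(n\mu(I)\big)^{-1/2}\Big\},\qquad 
B_n=\sup_{h,(I_j)}\ h^2\Big\{1\wedge\Big(\sum_j\frac1{n\mu(I_j)}\Big)^{1/2}\Big\}. \tag{2.2}$$
The first supremum is over intervals $I\subset[0,L)$. The second is over $h>0$ and finite families of disjoint intervals $I_j\subset[0,L)$ of length $h$. Clearly $\rho_n\ge cn^{-1/2}$, and $\rho_n\to0$ because $g>0$ a.e.

**Remark 2.1.** Suppose that $[0,L)$ is partitioned into $k$ intervals. Requiring $I$, or the whole family $(I_j)$, to lie in a single member changes $A_n$ and $B_n$ by at most the factor $k^3$. For $A_n$, some member carries at least $1/k$ of $\lambda(I)$. For $B_n$, shrink each $I_j$ to an interval of length $h/k$ inside a member. This does not decrease the sum in (2.2), and some member carries at least $1/k$ of the new sum.

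The following assumptions are needed only for the lower bound.

**F i)** $f$ is bounded away from zero near $0$ and near $L+1$.

**F ii)** $[0,L)$ is a finite union of intervals $K$, for each of which there are integers $r\ge0$, $s\ge1$ with $K-r\subset S$, $K+s\subset S$ and
$$f(y-r)+f(y+s)\le Cg(y)\quad\text{for a.e. }y\in K.$$

Condition F ii) holds, in particular, if the integers attaining the two minima change only finitely often. Lemma 5.1 verifies both conditions in the main cases.

We begin with a two-point inequality. For a function $\psi$, put $\psi^*(x)=\psi(x)-\int_{x-1}^x\psi(t)\,dt$.

**Lemma 2.1.** *Let $b\ge1$. Let $Q_+,Q_-$ be measures on $\Omega$ with total masses in $[1/b,b]$, and put $\psi=Q_+-Q_-$ and $w_\pm(x)=Q_\pm(x-1,x]$. Let $G_\pm$ be the priors proportional to $q^{-1}dQ_\pm$. Suppose that $w_+\wedge w_-\ge1/b$ wherever $w_+\ne w_-$, and that $n\int(w_+-w_-)^2dF\le b$. Then, for $n\ge n_0$ and every $t_n$,*
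$$D(t_n,G_+)+D(t_n,G_-)\ge c\int_{\{w_+=w_->0\}}\frac{(\psi^*)^2}{w_+}\,dF,$$
*where $c$ and $n_0$ depend only on $b,f,L$.*

**Proof.** The marginal $F$-densities are $w_\pm/z_\pm$, where $z_\pm=\int q^{-1}dQ_\pm$ lies between two positive constants. In $L^2(F)$ we have $\|\sqrt{w_+}-\sqrt{w_-}\|^2\le b^2/(4n)$. Since
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|},$$
the two marginals have Hellinger affinity at least $1-C/n$. Le Cam's inequality states that $\int dP\wedge dP'\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov (2009), Lemma 2.3). Hence, for large $n$, the two laws of $(X_1,\dots,X_n)$ have a common part of mass at least $\frac12(1-C/n)^{2n}\ge c$.

Where $w_+=w_->0$ we have $\psi(x)=\psi(x-1)$, and integration by parts gives $\phi_{G_+}-\phi_{G_-}=\psi^*/w_+$. Now use (2.1), and integrate the inequality
$$(t_n-\phi_{G_+})^2+(t_n-\phi_{G_-})^2\ge\tfrac12(\phi_{G_+}-\phi_{G_-})^2$$
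against the common part. ∎

We shall take $\psi$ periodic over a finite stretch. It then affects the observations only at the two ends of the stretch, where we conceal it under two large atoms.

**Lemma 2.2.** *Let $K\subset[0,L)$ be an interval, and let integers $r\ge0$, $s\ge1$ and points $\theta',\theta''\in\Omega$ satisfy*
$$K-r\subset[\theta',\theta'+1),\qquad K+s\subset[\theta'',\theta''+1). \tag{2.3}$$
*Let $I_j\subset K$ be finitely many disjoint intervals, and let $\delta_j>0$ satisfy $\delta=\sum\delta_j\le1$ and*
$$n\sum_j\delta_j^2\{F(I_j-r)+F(I_j+s)\}\le C. \tag{2.4}$$
*Put $\psi(x)=\sum_j\delta_j\sum_{k=-r}^{s-1}[x\in I_j+k]$. Then, for $n\ge n_0$,*
$$\mathcal D_n\ge \frac c\delta\int_{[\theta'+1,\theta'')}(\psi^*)^2\,dF .$$

**Proof.** The signed measure $d\psi$ is carried by $\Omega$. Let $Q_\pm$ be its Jordan part $(d\psi)^\pm$ plus unit masses at $\theta'$ and $\theta''$. The total masses lie in $[2,L+3]$, and
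$$w_+(x)-w_-(x)=\sum_j\delta_j\big([x\in I_j-r]-[x\in I_j+s]\big).$$
By (2.3) and (2.4), Lemma 2.1 applies.

For $\theta'+1\le x<\theta''$, the set $(x-1,x]$ contains neither unit mass, and for each $j$ it contains at most one of the left ends of the intervals $I_j+k$. Hence $w_+(x)=w_-(x)\le\delta$. If this common value is zero, then $\psi^*(x)=0$. The bound follows. ∎

**Lemma 2.3.** *For every $f$ and all large $n$, $\mathcal D_n\ge cn^{-1/2}$. Under F i) and F ii), also $\mathcal D_n\ge cB_n$.*

**Proof.** Let $0<y<L$. Since $L>1$, there are $a,a'\in\Omega$ with
$$y-1<a<y<a'<y+1,\qquad a'-a>1.$$
Then $U=(a'-1,a+1)$ is a neighbourhood of $y$, and $J=[a+1,a')$ is the gap between $U$ and $U+1$.

Let $K\subset U$ be an interval with $K-r\subset S$ and $K+s\subset S$. Take $\theta'=a$ if $r=0$, and otherwise the left end of $K-r$. Take $\theta''=a'$ if $s=1$, and otherwise the right end of $K+s-1$. Then (2.3) holds and $J\subset[\theta'+1,\theta'')$. If every $I_j$ has length $h$, then $\psi^*=-h\delta$ on $J$. So (2.4) implies
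$$\mathcal D_n\ge c\,F(J)\,h^2\delta. \tag{2.5}$$
The choice $r=0$, $s=1$, $I_1=K$, $\delta=n^{-1/2}$, with $K$ fixed, proves the first assertion.

By F i), $g\ge c$ on $[0,\epsilon)$ and on $[L-\epsilon,L)$ for some small $\epsilon>0$. A family lying in either of these contributes at most $Chn^{-1/2}\le C\mathcal D_n$ to $B_n$. By compactness, $[\epsilon,L-\epsilon)$ splits into finitely many intervals $K$, each contained in a set $U$ as above and in one of the intervals of F ii). For a family in such a $K$, put
$$\sigma^2=\sum_j\frac1{n\mu(I_j)},\qquad \delta=1\wedge\sigma,\qquad \delta_j=\frac{\delta}{n\mu(I_j)\sigma^2}.$$
Then $n\sum\delta_j^2\mu(I_j)=\delta^2/\sigma^2\le1$, so F ii) gives (2.4). Now (2.5) and Remark 2.1 complete the proof. ∎

**Lemma 2.4.** *Under F ii), $\mathcal D_n\ge cA_n$ for all large $n$.*

**Proof.** By Remark 2.1, we may take $I$ to have length at most $1/2$ and to lie in one of the intervals of F ii), with its integers $r,s$. Put $\delta=1\wedge(n\mu(I))^{-1/2}$. It suffices to show that $\delta F(I')\le C\mathcal D_n$ for $I'=I$ and for $I'=I+1$.

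If $I'$ equals $I-r$ or $I+s$, then $F(I')\le C\mu(I)$. Hence $\delta F(I')\le Cn^{-1/2}$, and Lemma 2.3 applies.

Otherwise use Lemma 2.2 with $K=I_1=I$, with $\theta'$ the left end of $I-r$, and with $\theta''$ the right end of $I+s-1$. Condition (2.4) holds by F ii). We have $I'\subset[\theta'+1,\theta'')$ and $\psi^*\ge\delta/2$ on $I'$, which gives the claim. ∎

The last two lemmas yield the lower bound.

**Theorem 2.1.** *If $f$ satisfies F i) and F ii), then for all large $n$ and every rule $t_n$,*
$$\sup_G\,\{R(t_n,G)-R\}\ge c\rho_n,$$
*the supremum being over all priors on $\Omega$.*

## 3. An EB bootstrap estimate $\hat\phi_n$.

Neither F i) nor F ii) is assumed in this section or the next. Write $\rho=\rho_n$, which is a known number, and put $\Psi(x)=\int_{x-1}^xQ(t)\,dt$. By Fubini's theorem, where $w(x)>0$,
$$\phi_G(x)=x-\frac{\Psi(x)-Q(x-1)}{w(x)}=x-1+\frac{Q(x)-\Psi(x)}{w(x)}. \tag{3.1}$$
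We estimate $w$ from one half of the sample, and $Q$ and $\Psi$ from the other. Each half has size $\lfloor n/2\rfloor$. The first half also decides which form of (3.1) is used.

Let $H^2(u,v)=\int_S(\sqrt u-\sqrt v)^2dF$. To *minimize* a criterion over priors will mean the following. Enumerate the priors with finitely many rational atoms and rational weights, and take the first whose value is within $1/n$ of the infimum over this list.

For both criteria below, that infimum equals the infimum over all priors. Indeed, suppose $G_i\to G$ weakly. Outside a countable set of $x$, we have $w_{G_i}(x)\to w_G(x)$, and also $\phi_{G_i}(x)\to\phi_G(x)$ if $w_G(x)>0$. Dominated convergence then applies.

*Estimate of $w$.* Cut $S$ into $\lceil\sqrt n\,\rceil$ intervals of equal $F$-measure. Let $w_n$ be the corresponding histogram of the first half, as a density with respect to $F$. Let $\bar G$ minimize $H^2(w_G,w_n)$, and let $\bar Q,\bar w$ correspond to $\bar G$.

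*Estimates of averages of $Q$.* There are two telescoping series,
$$Q(y)=\sum_{r\ge0}w(y-r)=T-\sum_{s\ge1}w(y+s). \tag{3.2}$$
Let $\hat P$ denote averaging over the second half. Fix a set $V\subset[0,1)$ of Lebesgue measure $|V|>0$ such that $f$ is bounded away from zero on $V+\mathbb Z$, and put
$$\hat T=\hat P\Big(\frac{[X\in V+\mathbb Z]}{|V|f(X)}\Big).$$
For $u\in L^2(\mu)$, let $u_-=ug[f_-\ge f_+]$ and $u_+=ug[f_-<f_+]$, both zero off $[0,L)$. Define
$$Z(u)=\hat T\int u_+(y)\,dy+\hat P\Big(\frac{\sum_{r\ge0}u_-(X+r)-\sum_{s\ge1}u_+(X-s)}{f(X)}\Big).$$
For an interval $I\subset[0,L)$, let $Z_I=Z([\,\cdot\in I]/\mu(I))$. For any other interval, let $Z_I=0$ if $I$ contains a negative number, and $Z_I=\hat T$ if it does not.

*Estimate of $Q(y)$.* For real $y$ and $\eta>0$, let $y\ominus\eta<y<y\oplus\eta$ be the points at $\lambda$-distance $\eta$ from $y$. Let $\langle z\rangle=(z\vee0)\wedge1$. Let $Z_i^-$ and $Z_i^+$ be the values of $\langle Z_I\rangle$ for $I=[y\ominus2^{-i},y)$ and $I=[y,y\oplus2^{-i})$. Define
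$$m_{n+1}=0,\qquad m_i=\operatorname{median}(Z_i^-,m_{i+1},Z_i^+)\quad(i=n,\dots,0),\qquad \tilde Q(y)=m_0 .$$

*Estimate of $\Psi(x)$.* Put $N=1\vee\lfloor\frac12(\bar w(x)/\rho)^{1/2}\rfloor$. Cut $[x-1,x)$ into $N$ intervals $I_j$ of equal length, and let $\tilde\Psi(x)=N^{-1}\sum_jZ_{I_j}$.

*Choice of form.* Fix a partition of $S$ into finitely many intervals of length at most $1/2$, called *cells*. Call a point $x$ of the cell $[a,a')$ *rising* if $\bar Q(a,x]\ge\bar Q(x-1,a]$, and *falling* otherwise. Put $\tilde t(x)=x$ if $\bar w(x)=0$. Otherwise put
$$\tilde t(x)=\begin{cases}x-\big\langle(\tilde\Psi(x)-\tilde Q(x-1))/\bar w(x)\big\rangle,&x\text{ rising},\\[2pt] x-1+\big\langle(\tilde Q(x)-\tilde\Psi(x))/\bar w(x)\big\rangle,&x\text{ falling}.\end{cases}$$

Finally, let $\hat G_n$ minimize
$$\Gamma(G)=\int(\tilde t-\phi_G)^2w_G\,dF+H^2(w_G,\bar w).$$
The bootstrap estimate is $\hat\phi_n=\phi_{\hat G_n}$.

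## 4. A Rate $O(\rho_n)$ for $R(\hat\phi_n,G)-R$.

The regret of $\hat\phi_n$ is at most one, so we may assume $\rho<1$. Lemmas 4.1–4.4 bound the errors of the separate estimates. The main step is Lemma 4.6, which shows that division by $w$, a function that may be arbitrarily small, costs only a constant factor. All bounds are uniform in $G$.

**Lemma 4.1.** $EH^2(\bar w,w)\le Cn^{-1/2}$.

**Proof.** On the closure of a cell $[a,a')$ we have $w(x)=Q(x-1,a]+Q(a,x]$. Thus $\sqrt w$ is there the Euclidean norm of a pair of monotone functions with values in $[0,1]$. Its total variation on $S$ is therefore at most $C$.

On each histogram interval, $Ew_n$ is an average of $w$. Summing the squared oscillations of $\sqrt w$ over these intervals gives $H^2(Ew_n,w)\le Cn^{-1/2}$. If an interval has probability $p>0$ and relative frequency $\hat p$, then
$$E(\sqrt{\hat p}-\sqrt p)^2\le E(\hat p-p)^2/p\le C/n.$$
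Hence $EH^2(w_n,w)\le Cn^{-1/2}$. Finally, $H(\bar w,w)\le2H(w_n,w)+n^{-1/2}$. ∎

**Lemma 4.2.** *We have $E\hat T=T$, $\operatorname{Var}\hat T\le C/n$, and*
$$EZ(u)=\int uQ\,d\mu,\qquad \operatorname{Var}Z(u)\le\frac Cn\int u^2d\mu .$$
*In particular, $\inf_IQ\le EZ_I\le\sup_IQ$ for every interval $I$.*

**Proof.** The expectations follow from (3.2), and $\hat T$ is an average of bounded variables. Where $u_-(y)w(y-r)\ne0$, we have $g(y)=f_-(y)\le f(y-r)$. Therefore
$$E\Big(\frac{u_-(X+r)}{f(X)}\Big)^2=\int\frac{u_-(y)^2\,w(y-r)}{f(y-r)}\,dy\le\int u^2d\mu .$$
The terms with $u_+(X-s)$ obey the same bound, and the number of nonzero terms is bounded. Also $(\int u_+\,dy)^2\le\mu[0,L)\int u^2d\mu$. ∎

Define
$$\beta(y)=\inf_{0<\eta\le1}\Big\{Q(y\oplus\eta)-Q(y\ominus\eta)+\frac\rho\eta\Big\}.$$

**Lemma 4.3.** $E(\tilde Q(y)-Q(y))^2\le C\beta(y)^2$.

**Proof.** Let $\xi_i$ be the sum of $|\langle Z_I\rangle-EZ_I|$ over the two intervals used at stage $i$. Each of these has $\lambda(I)=2^{-i}$. If $I\subset[0,L)$, the $L^2$ norm of its term is at most
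$$C\{1\wedge(n\mu(I))^{-1/2}\}\le C2^iA_n.$$
Otherwise that norm is at most $Cn^{-1/2}$. Thus $\|\xi_i\|_2\le C2^i\rho$.

Since $m_i$ lies between $Z_i^-$ and $Z_i^+$,
$$|m_i-Q(y)|\le Q(y\oplus2^{-i})-Q(y\ominus2^{-i})+\xi_i .$$
Also $Z_i^+\wedge m_{i+1}\le m_i\le Z_i^-\vee m_{i+1}$, while $Z_i^-\le Q(y)+\xi_i$ and $Z_i^+\ge Q(y)-\xi_i$. Hence
$$|m_i-Q(y)|\le|m_{i+1}-Q(y)|\vee\xi_i.$$
Together these give, for every $0\le i\le n$,
$$\|m_0-Q(y)\|_2\le Q(y\oplus2^{-i})-Q(y\ominus2^{-i})+C\rho\sum_{j\le i}2^j .$$
For $\eta\ge2^{-n}$, choose $i$ with $2^{-i}\le\eta<2^{1-i}$. For smaller $\eta$, use $\rho/\eta\ge c$ and $|m_0-Q(y)|\le1$. ∎

Let $E_*$ denote expectation given the first half of the sample, and let
$$M=\{x\in S:\ 0<\bar w(x)/4\le w(x)\le4\bar w(x)\}.$$

**Lemma 4.4.** *For $x\in M$, $\ E_*(\tilde\Psi(x)-\Psi(x))^2\le C\rho\,(w(x)+\rho)$.*

**Proof.** Put $h=1/N$. The definition of $N$, with $\bar w\le1$ and $\rho<1$, gives
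$$\rho<h^2\le16\rho/\bar w,\qquad h^{-2}\le1+\bar w/\rho .$$
By Lemma 4.2 the bias is at most $hw$ in absolute value, and $h^2w^2\le64\rho w$.

Let $\sigma^2=\sum1/(n\mu(I_j))$, summed over those $I_j$ that lie in $[0,L)$. Since $h^2(1\wedge\sigma)\le B_n\le\rho<h^2$, we have $\sigma\le\rho/h^2$. By the linearity of $Z$ and Lemma 4.2, the part of $\tilde\Psi$ coming from these intervals has variance at most
$$Ch^2\sigma^2\le C\rho^2/h^2\le C\rho(\rho+\bar w).$$
The remaining part is $\hat T$ times a number in $[0,1]$, and its variance is at most $C/n\le C\rho^2$. ∎

**Lemma 4.5.** *If $Q$ increases by at most $v$ on a closed interval $Y$, then*
$$\int_Y\int t\,[\rho\le t\le v]\,[\beta(y)>3t]\,dt\,d\lambda(y)\le4\rho v .$$

**Proof.** Change the coordinate on the line so that $\lambda$ becomes Lebesgue measure. Suppose that $t\ge\rho$ and $\beta(y)>3t$. Taking $\eta=\rho/t$ shows that
$$Q(y+\rho/t)>Q(y)+t\qquad\text{or}\qquad Q(y-\rho/t)<Q(y)-t .$$

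For the first alternative, substitute $\ell=Q(y)+t$, which ranges within an interval of length $2v$. Fix a value of $\ell$ that occurs, and put $z=\inf\{u:Q(u)>\ell\}$. Every $y$ that contributes satisfies $y\le z$ and $(z-y)(\ell-Q(y))\le\rho$. For any such point $y_0$, monotonicity gives
$$\int_{y_0}^z(\ell-Q(y))^+dy\le(z-y_0)(\ell-Q(y_0))\le\rho .$$
Letting $y_0$ tend to the infimum of these points, we see that the integral over $y$ is at most $\rho$. Integration over $\ell$ gives $2\rho v$. The second alternative is symmetric. ∎

Put $y(x)=x-1$ at rising points and $y(x)=x$ at falling points. For $u\ge0$ and $w>0$, let $\chi(u,w)=w\wedge(u^2/w)$. Note that $\chi(u,w)\le u$.

**Lemma 4.6.** $\displaystyle\int_M\chi\big(\beta(y(x)),w(x)\big)\,dF(x)\le C\rho$.

**Proof.** Fix a cell $[a,a')$. For rising points $x\le x'$ in it,
$$\bar w(x)\le2\bar Q(a,x]\le2\bar Q(a,x']\le2\bar w(x').$$
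For falling points $x\ge x'$, the same argument with $\bar Q(x-1,a]$ gives $\bar w(x)\le2\bar w(x')$.

Fix $x_1\in M$ in the cell. If $x_1$ is rising, let $M_1$ consist of the rising points of $M$ in the cell with $x\ge x_1$. If $x_1$ is falling, let $M_1$ consist of the falling points of $M$ in the cell with $x\le x_1$. By monotone convergence, it suffices to bound the integral over $M_1$ uniformly in $x_1$.

Let $v=w(x_1)$ and $Y=[x_1-1,x_1]$, so that $Q$ increases by $v$ on $Y$. For $x\in M_1$, the point $y=y(x)$ lies in $Y$, and $dF(x)\le d\lambda(y)$. Let $\zeta=\zeta(x)$ be the $\lambda$-distance from $y$ to the end $y(x_1)$ of $Y$. The $\lambda$-distance from $y$ to the other end is at least
$$c_0=1\wedge\inf_u\lambda[u,u+\tfrac12)>0.$$
For $x,x'\in M_1$, the first paragraph and the definition of $M$ give
$$w(x)\le32\,w(x')\quad\text{whenever }\zeta(x)\le\zeta(x'). \tag{4.1}$$
In particular, $w\ge v/32$ on $M_1$.

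Now write
$$\chi(\beta,w)\le9\chi(\beta/3,w)=\frac{18}w\int_0^wt\,[\beta>3t]\,dt,$$
and divide the range of $t$ into three parts.

* The part $t\le\rho/c_0$ contributes at most $9\chi(\rho/c_0,w)\le C\rho$ at each point.
* The part $\rho/c_0<t\le v$ contributes at most $C\rho$ to the integral over $M_1$, by Lemma 4.5 and the bound $w\ge v/32$.
* If $t>v\vee(\rho/c_0)$, the choice $\eta=\zeta\wedge c_0$ gives $\beta\le2t+\rho/\zeta$. So $\beta>3t$ forces $t<\rho/\zeta$, and this part contributes at most $9\chi(\rho/\zeta,w)$ at each point.

It remains to bound $\int\chi(\rho/\zeta,w)\,d\zeta$. Here $w$ is regarded as a function of $\zeta$, and all integrals are over $\zeta(M_1)$. By (4.1),
$$\int_{\zeta\le\zeta_0}w\,d\zeta\le32\rho\quad\text{if }\zeta_0w(\zeta_0)\le\rho,\qquad\qquad
\int_{\zeta\ge\zeta_0}\frac{\rho^2}{\zeta^2w}\,d\zeta\le32\rho\quad\text{if }\zeta_0w(\zeta_0)>\rho .$$
Let $\zeta_0$ tend to the supremum of the set $\{\zeta w\le\rho\}$ in the first inequality, and to the infimum of the set $\{\zeta w>\rho\}$ in the second. Each set then contributes at most $32\rho$. ∎

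**Theorem 4.1.** *Let $f$ be integrable and a.e. positive on $S$. Then, for all $n\ge2$ and every prior $G$ on $\Omega$,*
$$R(\hat\phi_n,G)-R\le C\rho_n .$$
*If $f$ also satisfies F i) and F ii), then $\mathcal D_n\asymp\rho_n$ as $n\to\infty$, and $\hat\phi_n$ attains this order.*

**Proof.** Off $M$ we have $w\le4(\sqrt w-\sqrt{\bar w})^2$, and the same bound holds for $(\tilde t-\phi_G)^2w$. On $M$, formula (3.1) gives, with $y=y(x)$,
$$|\tilde t-\phi_G|\le1\wedge\frac{|\tilde\Psi-\Psi|+|\tilde Q(y)-Q(y)|+|w-\bar w|}{\bar w}.$$
By Lemmas 4.3 and 4.4, it follows that on $M$
$$E_*(\tilde t-\phi_G)^2w\le C\big\{\rho+\chi(\rho,w)+\chi(\beta(y),w)+(\sqrt w-\sqrt{\bar w})^2\big\}.$$
Lemmas 4.1 and 4.6 now give $E\Gamma(G)\le C\rho$.

Put $\hat w=w_{\hat G_n}$. We have $w\le2\hat w+2(\sqrt w-\sqrt{\hat w})^2$ and $|\tilde t-\hat\phi_n|\le1$. Hence
$$\int(\hat\phi_n-\phi_G)^2w\,dF\le2\int(\tilde t-\phi_G)^2w\,dF+4\int(\tilde t-\hat\phi_n)^2\hat w\,dF+4H^2(w,\hat w).$$
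The right side is at most $8\Gamma(G)+8\Gamma(\hat G_n)\le16\Gamma(G)+8/n$. Taking expectations proves the upper bound. The last assertion follows from Theorem 2.1. ∎

## 5. Rates for $R(t_n,G)-R$ when $f$ has Zeros and Poles.

We now evaluate $\rho_n$. The principal case is
$$f(x)\asymp\prod_{i=1}^k|x-z_i|^{\alpha_i}\ \text{ on }S,\qquad z_i\in(1,L)\text{ distinct},\quad\alpha_i>-1. \tag{5.1}$$
In this case put $\alpha(z_i)=\alpha_i$ and $\alpha(x)=0$ for all other real $x$. Define
$$\gamma(y)=\max_{r\ge0}\alpha(y-r)\ \wedge\ \max_{s\ge1}\alpha(y+s),\qquad \omega(y)=\alpha(y)\wedge\alpha(y+1).$$

**Lemma 5.1.** *Conditions F i) and F ii) hold in each of the following cases.*

*(a) $f$ is continuous on $[0,L+1]$ and positive at both ends, and no three of its zeros are congruent modulo one.*

*(b) $f$ satisfies (5.1). In this case, near each $y_0\in\Omega$, the densities of $\mu$ and $\lambda$ on $[0,L)$ are of exact orders $|y-y_0|^{\gamma(y_0)}$ and $|y-y_0|^{\omega(y_0)}$.*

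**Proof.** F i) is clear. By compactness, it suffices to verify F ii) on small one-sided neighbourhoods $K\subset[0,L)$ of each $y_0\in\Omega$. On such a $K$, the sets of integers admitted in $f_-$ and $f_+$ do not change.

In case (a), suppose first that there is no zero among the admitted points $y_0-r$, or none among the admitted points $y_0+s$. Then $g\ge c$ on $K$, and any admitted pair $r,s$ will do. Otherwise there is exactly one zero on each side, and for small $K$ the corresponding $r$ and $s$ attain the two minima.

In case (b), $f(y+j)\asymp|y-y_0|^{\alpha(y_0+j)}$ on $K$. Every singular point congruent to $y_0$ is admitted, and the outermost admitted point on each side has $\alpha=0$. So the two maxima defining $\gamma(y_0)$ are attained by admitted integers $r,s$. This pair satisfies F ii), and the stated orders follow. ∎

**Theorem 5.1.** *Under F i) and F ii), $\mathcal D_n\asymp n^{-1/2}$ if and only if*
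$$\sup_I\frac{\lambda(I)^2}{\mu(I)}<\infty\qquad\text{and}\qquad\sup_{h,(I_j)}\ h^4\sum_j\frac1{\mu(I_j)}<\infty, \tag{5.2}$$
*the suprema being as in (2.2). The sufficiency of (5.2) does not require F i) or F ii).*

**Proof.** As $n\to\infty$, the sequences $nA_n^2$ and $nB_n^2$ increase to the two suprema. Apply Theorem 4.1 and the first assertion of Lemma 2.3. ∎

**Example 5.1.** Let $f$ be continuous on $[0,L+1]$ and a.e. positive, with no two zeros an integer apart. Then $g\ge c$, since a sequence along which $g\to0$ would produce two such zeros in the limit. Hence (5.2) holds, however many zeros there are and however flat they may be.

**Example 5.2.** Two zeros at distance one can make the convergence arbitrarily slow. Let $0<a_n\to0$, and put $h_n=a_n^{1/4}$ and $z=(L-1)/2$. Take $f$ continuous, positive except at $z$ and $z+1$, and so flat there that $\lambda[z,z+h_n)\le1/n$ for large $n$. This is possible because only finitely many $h_n$ exceed any given positive number. Then $B_n\ge h_n^2$. By Lemma 5.1(a) and Theorem 2.1, $\mathcal D_n\ge a_n$ for all large $n$.

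**Theorem 5.2.** *If $f$ satisfies (5.1), then $\mathcal D_n\asymp n^{-\kappa}$, where*
$$\kappa=\frac12\ \wedge\ \min_{y\in\Omega}\ \frac{1+(1\wedge\omega(y))}{1+\gamma(y)} . \tag{5.3}$$
*The estimate $\hat\phi_n$ attains this rate uniformly over all priors on $\Omega$.*

**Proof.** By Lemma 5.1 and Theorem 4.1, we need only show that $\rho_n\asymp n^{-\kappa}$. Fix $y_0\in\Omega$, and write $\gamma=\gamma(y_0)$ and $\omega=\omega(y_0)$.

An interval $I\subset[0,L)$ of length $h=n^{-1/(1+\gamma)}$ with one end at $y_0$ has $n\mu(I)\asymp1$. Hence $A_n\ge ch^{1+\omega}$ and $B_n\ge ch^2$. Together with $\rho_n\ge cn^{-1/2}$, this gives $\rho_n\ge cn^{-\kappa}$.

For the converse, Remark 2.1 and compactness allow us to work in a small one-sided neighbourhood of $y_0$. An interval there of length $h$, whose far end is at distance $d\in[h,1]$ from $y_0$, has
$$\lambda(I)\asymp hd^\omega,\qquad \mu(I)\asymp hd^\gamma.$$
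Since $1\wedge u^{1/2}\le u^\kappa$, its contribution to $A_n$ is at most
$$Cn^{-\kappa}h^{1-\kappa}d^{\omega-\kappa\gamma}\le Cn^{-\kappa}d^{1+\omega-\kappa(1+\gamma)}\le Cn^{-\kappa}.$$

In a disjoint family of intervals of length $h$, the $j$-th interval counted from $y_0$ has $d\ge jh$. Put $\gamma'=2/\kappa-1$, so that $\gamma'\ge\gamma\vee3$. Then
$$\sum_j\frac1{\mu(I_j)}\le C\sum_jh^{-1}(jh)^{-\gamma'}\le Ch^{-2/\kappa}.$$
The contribution to $B_n$ is therefore at most $Ch^2(n^{-1}h^{-2/\kappa})^\kappa=Cn^{-\kappa}$. ∎

The table in Section 1 follows from (5.3).

The rates in Nogami (1983) concern a fixed prior, whereas the priors of Section 2 vary with $n$. A standard category argument shows that the slower exponents persist for a fixed prior.

**Theorem 5.3.** *Let $(t_n)$ be any sequence of rules, and let $0<a_n\to0$.*

*(a) If $f$ satisfies (5.1) and $\kappa<1/2$, there is a prior $G$ on $\Omega$ with*
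$$\limsup_n\ \frac{R(t_n,G)-R}{a_nn^{-\kappa}}=\infty .$$

*(b) If $f\asymp|x-z|^\alpha|x-z-2|^\alpha$ on $S$, with $1<z<z+2<L$ and $\alpha>0$, there is a prior $G$ with a continuous density on $\Omega$ for which*
$$\limsup_n\ \frac{R(t_n,G)-R}{a_nn^{-3/(3+\alpha)}}=\infty .$$

**Proof.** Moving $t_n(x)$ to the nearest point of $[x-1,x]$ does not increase the regret, so we may assume that it lies there. The loss is then bounded, and $D(t_n,\cdot)$ is continuous in total variation.

In (a), use the space of all priors with the total variation metric. In (b), use the space of continuous prior densities on $\Omega$ with the supremum metric. Both spaces are complete. Let $r_n$ be the power of $n$ in the assertion. If the assertion fails, the closed sets
$$\{G:\ D(t_n,G)\le ja_nr_n\text{ for all }n\},\qquad j=1,2,\dots,$$
cover the space. By Baire's theorem, one of them contains a ball about some $G_0$. We obtain a contradiction by finding, for each large $n$, two priors in this ball whose regrets sum to at least $cr_n$.

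These priors $G_\pm$ come from Lemma 2.1, applied to
$$dQ_\pm=q\,dG_0+\tau\{d\Lambda+(d\psi)^\pm\},$$
with $\Lambda$ and $\psi$ as specified below. In each case $G_\pm$ is within $C\tau$ of $G_0$, uniformly in $n$. Fix $\tau>0$ so small that both lie in the ball. Constants may now depend on $\tau$. Note that $Q_+-Q_-=\tau\psi$ and $w_\pm\le C$.

(a) Let $\Lambda$ have unit masses at $L$ and at the integers of $\Omega$, so that $w_\pm\ge\tau$ on $S$. Let $y_0$ attain the minimum in (5.3). It is interior to $\Omega$, since the ratio equals one at both ends. Put $h=n^{-1/(1+\gamma(y_0))}$ and $I=[y_0,y_0+h)$. With the integers $r,s$ from the proof of Lemma 5.1, let
$$\psi(x)=\sum_{k=-r}^{s-1}[x\in I+k].$$
Then $w_+=w_-$ off the set $(I-r)\cup(I+s)$, which has $F$-measure at most $C/n$.

For large $n$, we have $\psi^*=-h$ on $[y_0+\frac12,y_0+1)$. We also have $\psi^*\ge\frac12$ on each of $I$ and $I+1$ that is neither $I-r$ nor $I+s$. Lemma 2.1 therefore bounds the sum of the regrets below by
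$$c\{h^2+\lambda(I)\}-C/n\ \ge\ c'n^{-\kappa}.$$

(b) Let $\Lambda$ be Lebesgue measure on $\Omega$. Put $h=n^{-1/(3+\alpha)}$ and $\varphi(u)=[0\le u\le1]\sin^2\pi u$, and let
$$\psi(x)=h\,\varphi\Big(\frac{x-z}h\Big)+h\,\varphi\Big(\frac{x-z-1}h\Big).$$
The measures $(d\psi)^\pm$ have continuous densities bounded by $\pi$. The difference $w_+-w_-$ is at most $\tau h$ in absolute value, and it vanishes off $[z,z+h]\cup[z+2,z+2+h]$. For large $n$ we have $w_\pm\ge\tau$ on $[z,z+2+h]$, and
$$n\int(w_+-w_-)^2dF\le Cnh^{3+\alpha}=C.$$
On the middle half of $[z+1,z+1+h]$, we have $\psi^*\ge h/2-h^2$ and $f\ge c$. Lemma 2.1 gives the lower bound $ch^3=cr_n$. ∎

For $\alpha>3$, part (b) shows that no procedure attains the rate $(n^{-1}\log n)^{1/2}$ at every prior with a bounded density, although $f$ is bounded and vanishes at only two points.
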